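# Offline Reinforcement Learning with Differentiable Function Approximation Needs Only Ordinary Bellman Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Yin, Wang and Wang (2023) bounded the suboptimality of offline reinforcement learning with a $d$-parameter differentiable model by $d$ times an expected Fisher-weighted norm of the gradient. Di et al. (2024) reduced $d$ to $\sqrt d$. Both results require the model to contain the Bellman backup of *every* bounded function. Under uniform coverage, this forces the transitions to have rank at most $d$.

We prove a sharper bound when only the model's own greedy values near $Q^\star$ can be backed up. Our leading term has the expectation inside the norm, costs at most $\sqrt d$, and adapts to the noise variance without a variance model. A Hölder continuous gradient replaces the three derivatives assumed before. Under the original assumptions we obtain both this bound and one in which $\sqrt{\log|\mathcal A|}$ replaces $\sqrt d$. A lower bound with three actions and horizon two shows that this last improvement is impossible under ordinary completeness.

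## 1 Introduction

In offline reinforcement learning (RL), a policy must be chosen from logged episodes alone. Instance-dependent guarantees describe how its error depends on the information these episodes carry about a good policy. Yin, Wang and Wang (2023), henceforth YWW, gave such a guarantee for nonlinear parametric models. We study their model class with weaker smoothness.

**Definition 1.1 (Differentiable function class).** Write $z=(s,a)$ and $f_\theta(z)=f(\theta,\phi(s,a))$. Let $\mathcal F=\{f_\theta:\theta\in\Theta\}$, where $\Theta\subset\mathbb R^d$ is compact and lies in the centered ball of radius $C_\Theta$. For some $\alpha\in(0,1]$, all $z$, and all $\theta,\theta'$ in the ball of radius $C_\Theta+1$, we require
$$|f_\theta(z)|\le B_{\mathcal F},\qquad \|\nabla f_\theta(z)\|\le\kappa_1,\qquad \|\nabla f_\theta(z)-\nabla f_{\theta'}(z)\|\le\kappa_2\|\theta-\theta'\|^\alpha .$$

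**Remark 1.2.** The three-times differentiable classes of YWW satisfy this definition with $\alpha=1$.

Let $Q_h^\star=f_{\theta_h^\star}$ and $x_h(z)=\nabla f_{\theta_h^\star}(z)$. The main theorem of YWW (Theorem 3.2) has leading term
$$\widetilde O(dH)\sum_{h=1}^H\mathbb E_{\pi^\star}\|x_h\|_{\Sigma_h^{\star-1}},\tag{1}$$
where $\Sigma_h^\star$ is the Gram matrix of the logged gradients.

**Why revisit completeness?** The algorithm behind (1) subtracts a bonus from each fitted value. The result generally lies outside $\mathcal F$, and the analysis assumes that $\mathcal F$ contains the backup of every bounded function. We call this *universal completeness*. It makes the transition kernel exactly linear in $x_h$ (Proposition 2.4). It therefore excludes even a logistic model of a linear control system (Example 2.5). The *ordinary* completeness of fitted Q-iteration asks only for backups of $\max_a f_\theta$, and it permits dynamics of infinite rank.

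### 1.1 Related works

**Pointwise bonuses.** Jin, Yang and Wang (2021) proved a bound of the form (1) for linear MDPs. Xiong et al. (2023) obtained the factor $\sqrt d$ with variance weights. Di et al. (2024) extended that result to general classes under uniform coverage and universal completeness for first and second moments. Theirs is the strongest earlier result that we know in the setting of YWW. It uses a divergence $D_{\mathcal F}(z)$. At an interior parameter, this divergence is at least a constant times the variance-weighted gradient norm, up to lower-order terms.

**Pessimism in parameter space.** For linear classes, Zanette, Wainwright and Brunskill (2021) moved the expectation inside the norm, assuming closure under policy evaluation operators. Golowich and Moitra (2024) treated ordinary completeness for linear classes through randomly perturbed policies. Neither work needs uniform coverage, and both rely on linearity. Li, Ma and Srebro (2022) introduced box-shaped confidence sets and the resulting $\ell_1$ bounds for linear contextual bandits.

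**General function approximation.** Xie et al. (2021) assume completeness for a policy class and pay for its size. Liu, Snyder and Wei (2026) study $Q^\star$-approximation under partial coverage. Xi and Xie (2026) determine the worst-case horizon dependence under ordinary completeness and concentrability. These works do not aim at gradient-based bounds.

| Result | Completeness | Leading term, without logarithms |
|---|---|---|
| YWW, Theorem 3.2 | universal | $dH\sum_h\mathbb E_{\pi^\star}\lVert x_h\rVert_{\Sigma_h^{\star-1}}$ |
| YWW, Theorem 4.1 | universal | $d\sum_h\mathbb E_{\pi^\star}\lVert x_h\rVert_{\Lambda_h^{\star-1}}$ |
| Di et al. | universal | $\sqrt d\sum_h\mathbb E_{\pi^\star}D_{\mathcal F}(z_h)$ |
| **Theorem 3.1** | **ordinary** | $K^{-1/2}\sum_h\lVert S_h^{1/2}\mathbb E_{\pi^\star}x_h\rVert_1$ |
| **Corollary 3.2** | **ordinary** | $\sqrt dH\sum_h\lVert\mathbb E_{\pi^\star}x_h\rVert_{(K\Sigma_h)^{-1}}$ |
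| **Theorem 4.1** | universal | the smaller of $\sqrt d\sum_h\lVert\mathbb E_{\pi^\star}x_h\rVert_{\Lambda_h^{\star-1}}$ and $\sqrt{\log\lvert\mathcal A\rvert}\sum_h\mathbb E_{\pi^\star}\lVert x_h\rVert_{\Lambda_h^{\star-1}}$ |

*Table 1. All rows assume uniform coverage. The matrices $\Sigma_h$, $S_h$ and $\Lambda_h^\star$ are defined in Sections 3 and 4.*

### 1.2 Our contribution

Theorem 3.1 improves the leading term (1) under weaker completeness and weaker smoothness. It also answers YWW's question of whether fewer than three derivatives suffice. Theorem 4.1 keeps their assumptions and improves the bound of Di et al. by a factor of up to $\sqrt d$. Theorem 4.2 shows that the dimension factor in Corollary 3.2 is optimal, and that the two completeness assumptions have different statistical limits.

## 2 Preliminaries

**Episodic Markov decision process.** The horizon is $H$, the transition kernels are $P_h$, and rewards are random variables in $[0,1]$. Put $\mathcal P_hV(z)=\mathbb E[r_h\mid z]+P_hV(z)$ and $V_\theta(s)=\max_af_\theta(s,a)$. The expected return of a policy $\pi$ is $v^\pi$, and $\mathbb E_\pi x_h$ means $\mathbb E_\pi x_h(z_h)$. As in YWW, maxima over actions are taken to be attained and all selections to be measurable. Unmarked norms are Euclidean or operator norms, and $\|x\|_M=\sqrt{x^\top Mx}$.

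**Offline data.** An unknown behavior policy $\mu$ generates two independent datasets $\mathcal D,\mathcal D'$, each of $K$ independent episodes. At stage $h$ we abbreviate $(z_h,r_h,s_{h+1})$ to $(z,r,s')$. The average over $\mathcal D$ is $\widehat{\mathbb E}$.

### 2.1 Assumptions

**Assumption 2.1 (Realizability and ordinary completeness).** We have $Q_h^\star=f_{\theta_h^\star}$ with $\theta_h^\star\in\Theta$. For some $\varrho\in(0,1]$ and all $h<H$,
$$\mathcal P_hV_\theta\in\mathcal F\qquad\text{whenever }\|\theta-\theta_{h+1}^\star\|\le\varrho .$$

**Assumption 2.2 (Universal completeness, as in YWW).** For all $h$ and all $V$ with $\|V\|_\infty\le H$, we have $\mathcal P_hV\in\mathcal F$.

Assumption 2.2 implies Assumption 2.1 with $\varrho=\min\{1,1/\kappa_1\}$. Our main theorem does not use Assumption 2.2.

**Assumption 2.3 (Uniform coverage).** For some $\kappa>0$, all $h$, and all $\theta,\theta'\in\Theta$,
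$$\mathbb E_\mu\big(f_\theta(z_h)-f_{\theta'}(z_h)\big)^2\ge\kappa\|\theta-\theta'\|^2,\qquad \mathbb E_\mu[x_hx_h^\top]\succeq\kappa I .$$

This is the coverage assumption of YWW, with its second part imposed only at $\theta_h^\star$.

**Proposition 2.4.** Under Assumptions 2.2 and 2.3, every bounded $V$ satisfies $P_hV=x_h^\top\nu$ for some $\nu$ with $\|\nu\|\le\|V\|_\infty/\sqrt\kappa$. Moreover, for all $\pi$, $h$ and sets of states $E$,
$$\Pr\nolimits_\pi(s_h\in E)\le(\kappa_1^2/\kappa)\Pr\nolimits_\mu(s_h\in E).$$

The proof is in Appendix C.

**Example 2.5 (Generalized linear model).** Let $\mathcal S,\mathcal A$ be Euclidean unit balls. Let $s_{h+1}=F_hs_h+G_ha_h$ for unknown nonzero matrices with $\|F_h\|+\|G_h\|\le1$. Take $f_\theta=\psi(\theta_0+\theta_s^\top s+\theta_a^\top a)$ with $\psi$ logistic. The only reward comes at stage $H$ and has mean $f_{\theta_H^\star}$. For $h<H$,
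$$\mathcal P_hV_\theta=f_{\theta'},\qquad \theta'=(\theta_0+\|\theta_a\|,\ F_h^\top\theta_s,\ G_h^\top\theta_s).$$
This map does not increase $|\theta_0|+\|\theta_s\|+\|\theta_a\|$, so Assumption 2.1 holds for a large enough ball $\Theta$. Assumption 2.3 holds when $(1,s_h,a_h)$ has a nonsingular second moment under $\mu$. Assumption 2.2 then fails, because $P_h$ has infinite rank.

Lower-order terms will be polynomial in
$$\mathsf B=2+d+H+C_\Theta+B_{\mathcal F}+\kappa_1+\kappa_2+\kappa^{-1}+\varrho^{-1}+\log(K/\delta),$$
where $\delta\in(0,1)$ is the failure probability.

## 3 Ordinary Bellman Completeness is Sufficient

Fix regression weights $w_h:\mathcal S\times\mathcal A\to[H^{-2},1]$. They may depend on $\mathcal D'$, and the default is $w_h\equiv1$. With $\eta_h=r+V_{h+1}^\star(s')-Q_h^\star(z)$, define
$$\Sigma_h=\mathbb E_\mu[w_hx_hx_h^\top],\qquad S_h=\Sigma_h^{-1}\,\mathbb E_\mu[w_h^2\eta_h^2x_hx_h^\top]\,\Sigma_h^{-1}.$$
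Thus $S_h$ is the sandwich covariance (White, 1980) of a regression that knows $V_{h+1}^\star$.

**Motivation.** Shifting a fitted parameter by a small vector $b_h$ keeps the fit within reach of Assumption 2.1. To first order, the shift acts as an extra reward $x_h^\top b_h$. Statistical error acts in the same way. We let an adversary choose the shifts and answer each choice with a greedy policy.

**Algorithm 1: Shifted Fitted Q-Learning (SFQL).** Set $\beta=\sqrt{2\log(8dH/\delta)}$ and $R=K^{-\alpha/6}$.

1. *Pilot.* Split $\mathcal D'$ into $H$ blocks of $\lfloor K/H\rfloor$ episodes and set $\bar V_{H+1}=0$. For $h=H,\dots,1$, let $\bar\theta_h\in\Theta$ be the least-squares fit of $r+\bar V_{h+1}(s')$ on block $h$. Put $\bar V_h=V_{\bar\theta_h}$.

2. *Covariance.* Put $\hat x_h=\nabla f_{\bar\theta_h}$ and $\hat\eta_h=r+\bar V_{h+1}(s')-f_{\bar\theta_h}(z)$. Compute
$$\widehat\Sigma_h=\widehat{\mathbb E}[w_h\hat x_h\hat x_h^\top],\qquad \widehat S_h=\widehat\Sigma_h^{-1}\,\widehat{\mathbb E}[w_h^2\hat\eta_h^2\hat x_h\hat x_h^\top]\,\widehat\Sigma_h^{-1}.$$

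3. *Subroutine* $\mathrm{Pass}(b,M)$, for vectors $b_h$ and matrices $M_h$. Starting from $V_{H+1}=0$, compute for $h=H,\dots,1$
$$\theta_h=\bar\theta_h+\widehat\Sigma_h^{-1}\widehat{\mathbb E}\big[w_h\hat x_h\big(r+V_{h+1}(s')-f_{\bar\theta_h}(z)\big)\big]+b_h,\tag{2}$$
$$Q_h=f_{\theta_h}-\|M_h\hat x_h\|,\qquad V_h=\max_aQ_h(\cdot,a).$$
Return the greedy policy and the number $\widehat J=\widehat{\mathbb E}V_1(s_1)$. For $u\in\mathbb R^{dH}$, write $\pi_u$ and $\widehat J(u)$ for the outputs when $b_h=\widehat S_h^{1/2}u_h/\sqrt K$ and $M=0$.

4. *Descent.* Set $u^1=0$. For $t=1,\dots,K$, draw $y^t$ uniformly from $u^t+[-R,R]^{dH}$ and put
$$g_j^t=\frac{\widehat J(y^t+R^2e_j)-\widehat J(y^t)}{R^2},\qquad u^{t+1}=\mathrm{Proj}_{[-\beta,\beta]^{dH}}(u^t-g^t).$$

5. *Output* the policy $\hat\pi$ that draws $t$ uniformly at the start of an episode and follows $\pi_{y^t}$.

Nonzero $M$ is used only in Section 4. If a step is undefined, the algorithm returns an arbitrary policy. This does not happen on the event in our proof.

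**Theorem 3.1.** There is an absolute constant $c$ such that the following holds. Suppose Assumptions 2.1 and 2.3 hold and $K\ge\mathsf B^{c/\alpha}$. With probability at least $1-\delta$, simultaneously for all policies $\pi$,
$$v^\pi-v^{\hat\pi}\le\frac{2\beta}{\sqrt K}\sum_{h=1}^H\big\|S_h^{1/2}\,\mathbb E_\pi x_h\big\|_1+\frac{\mathsf B^c}{K^{1/2+\alpha/6}}.$$

When $w_h\equiv1$, we have $S_h\preceq(H^2/4)\Sigma_h^{-1}$. Together with $\|\cdot\|_1\le\sqrt d\,\|\cdot\|$, this gives the following.

**Corollary 3.2.** With $w_h\equiv1$, on the same event,
$$v^\pi-v^{\hat\pi}\le\beta\sqrt d\,H\sum_{h=1}^H\|\mathbb E_\pi x_h\|_{(K\Sigma_h)^{-1}}+\frac{\mathsf B^c}{K^{1/2+\alpha/6}}.$$

**Comparison with (1).** Here $K\Sigma_h$ is the population version of $\Sigma_h^\star$. The factor $d$ becomes $\sqrt d$. The norm of the mean gradient replaces the mean of its norm, so gradients at different states can cancel.

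**Variance dependence.** The matrix $S_h$ contains the true conditional variance, with no truncation from below. In a tabular MDP the leading term of Theorem 3.1 equals
$$2\beta\sum_{h,z}d_h^\pi(z)\sqrt{\frac{\mathrm{Var}(\eta_h\mid z)}{K\,d_h^\mu(z)}},$$
where $d_h^\pi$ is the occupancy measure. This is the intrinsic bound of Yin and Wang (2021). The earlier rows of Table 1 exceed it by a factor of order at least $\sqrt{|\mathcal S||\mathcal A|}$, ignoring logarithms.

**Computation.** SFQL solves $H$ nonlinear least-squares problems, as the algorithm of YWW does. The remaining work is $K(dH+1)$ passes of linear algebra and maximization over actions.

### 3.1 Sketch of the SFQL Analysis

Assumption 2.1 provides neither the backup of a bonus nor the evaluation of a given policy. Averages of fitted functions can also leave the nonconvex class $\mathcal F$. The proof avoids all three operations.

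First, every pass nearly solves an MDP with the *true* transitions and the extra reward $x_h^\top(\xi_h+b_h)$. The noise vector $\xi_h$ is the same for all shifts (Lemma B.1). Up to a constant, $\widehat J$ is therefore close to a convex function $J$.

Second, the unobserved mean gradient of $\pi_u$, suitably rescaled, is an approximate subgradient of $J$. Finite differences at a randomly displaced point recover it (Lemma B.2).

Third, projected gradient descent competes with every shift in the box, including the one that cancels $\xi$.

Several ingredients are borrowed. Reading parameter shifts as reward changes follows Zanette et al. (2021), and the box follows Li et al. (2022). Centering the noise at $V^\star$ is the device of Xiong et al. (2023). Update (2) is a classical one-step estimator. Randomized finite differences appear in Lee, Sidford and Vempala (2018), and random smoothing is central to Golowich and Moitra (2024). The descent inequality is due to Zinkevich (2003). Full proofs are in Appendices A and B.

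## 4 Improved Learning under Universal Completeness

Assumption 2.2 lets us learn the conditional variance and back up a pointwise bonus. Following YWW, for $\lambda\in[0,1]$ put
$$\sigma_h^{\star2}=\max\{1,\mathrm{Var}_{P_h}V_{h+1}^\star\},\qquad \Lambda_h^\star=K\,\widehat{\mathbb E}[x_hx_h^\top/\sigma_h^{\star2}]+\lambda I .$$
If $\mathcal A$ is finite, add $\log|\mathcal A|$ to $\mathsf B$ and set $\beta_{\mathcal A}=\sqrt{2\log(16|\mathcal A|HK/\delta)}$. Otherwise set $\beta_{\mathcal A}=\infty$.

**Algorithm 2: Variance-weighted SFQL.**

1. On pilot block $h$, fit $r+V(s')$ by least squares for $V=0$, $\bar V_{h+1}$ and $\bar V_{h+1}^2/H$. Call the fits $\hat f_0,\hat f_1,\hat f_2$. Let $1/w_h$ be $H(\hat f_2-\hat f_0)-(\hat f_1-\hat f_0)^2$, clipped to $[1,H^2]$.
2. Run Algorithm 1 with these weights. Give its output the score $K^{-1}\sum_t\widehat J(y^t)$.
3. If $\mathcal A$ is finite, run $\mathrm{Pass}(0,M)$ with $M_h=\beta_{\mathcal A}\widehat S_h^{1/2}/\sqrt K$. Give its policy the score $\widehat J$.
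4. Output the candidate with the larger score.

**Theorem 4.1.** Suppose Assumptions 2.2 and 2.3 hold and $K\ge\mathsf B^{c/\alpha}$ for a sufficiently large absolute constant $c$. With probability at least $1-\delta$, simultaneously for all $\pi$,
$$v^\pi-v^{\hat\pi}\le5\min\Big\{\beta\sqrt d\sum_{h=1}^H\|\mathbb E_\pi x_h\|_{\Lambda_h^{\star-1}},\ \ \beta_{\mathcal A}\sum_{h=1}^H\mathbb E_\pi\|x_h\|_{\Lambda_h^{\star-1}}\Big\}.$$

Since suboptimality is at most $H$, adding $H\mathsf B^{c/\alpha}/K$ makes the bound valid for all $K$. This is the form of YWW's theorems. The second entry has no explicit factor of $d$ and no dependence on the number of states. It is consistent with their $\sqrt d$ lower bound, whose underlying construction uses exponentially many actions.

**On the statistical limits.** Under ordinary completeness, a small action set no longer removes the dimension.

**Theorem 4.2.** Let $d\ge2$ and $K\ge d^2$. There is a family of MDPs with $H=2$ and three actions, and a $d$-dimensional linear class, with the following properties. Assumptions 2.1 and 2.3 hold with $\varrho=\kappa=1$ and $\kappa_1,C_\Theta\le3d$, and $\sigma_h^\star\equiv1$. Each MDP has a designated optimal policy $\pi^\star$. For every algorithm using $2K$ episodes, some member of the family satisfies, with $w_h\equiv1$,
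$$\mathbb E[v^{\pi^\star}-v^{\hat\pi}]\ge\frac{\sqrt d}{160}\sum_{h=1}^2\mathbb E_{\pi^\star}\|x_h\|_{(K\Sigma_h)^{-1}}.$$

By Jensen's inequality, the same lower bound holds with the expectation inside the norm. Hence the dimension factor in Corollary 3.2 is optimal up to $\beta$. The second entry of Theorem 4.1 cannot be attained under Assumption 2.1. Proofs are in Appendices C and D.

## 5 Conclusion, Limitation and Future Directions

Instance-dependent learning with differentiable models does not require low-rank dynamics or higher derivatives. Under ordinary completeness the dimension factor is $\sqrt d$, even with three actions. Under universal completeness it can be reduced to $\sqrt{\log|\mathcal A|}$, up to logarithms.

We retain uniform coverage and assume exact completeness. Our polynomial sample threshold is not optimized, and we do not claim to improve the explicit thresholds of earlier work. The output may be a mixture of policies. For $\alpha=1$, the remainder in Theorem 3.1 has order $K^{-2/3}$, and we do not know whether $K^{-1}$ is attainable under ordinary completeness.

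# Appendix

## A Notation and basic estimates

We write $a\lesssim b$, or $a=O_{\mathsf B}(b)$, when the size of $a$ is at most $\mathsf B^{c'}b$ for an absolute constant $c'$. The two inductions over $h$ use explicit additive bounds, so $c'$ does not grow with $H$.

Note that $K^{-1/2}\le K^{-\alpha/2}=R^3$. The condition on $K$ gives $R\le\mathsf B^{-c/6}$. Thus each $O_{\mathsf B}(R)$ quantity below is smaller than any required fixed power of $1/\mathsf B$ once $c$ is large enough. This is the meaning of "for large $K$".

We use Bernstein's inequality in the following form. Take $K$ independent centered variables with variance at most $s^2$ and magnitude at most $b$. With probability at least $1-2e^{-t}$, their average has magnitude at most $s\sqrt{2t/K}+2bt/(3K)$.

**Lemma A.1 (Pilot).** With probability at least $1-\delta/8$, for all $h$,
$$\|\bar\theta_h-\theta_h^\star\|+\|f_{\bar\theta_h}-Q_h^\star\|_\infty\lesssim K^{-1/2}.$$
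Under Assumption 2.2, the weights of Algorithm 2 also satisfy $\|1/w_h-\sigma_h^{\star2}\|_\infty\lesssim K^{-1/2}$.

*Proof.* Consider one regression on a fresh block of $n=\lfloor K/H\rfloor$ episodes. Suppose its response $Y$ has conditional mean $f_\vartheta\in\mathcal F$. Let $b\lesssim1$ bound $|Y|$ and $B_{\mathcal F}$.

The excess loss $X_\theta=(f_\theta-Y)^2-(f_\vartheta-Y)^2$ satisfies
$$\mathbb EX_\theta=\mathbb E_\mu(f_\theta-f_\vartheta)^2,\qquad |X_\theta|\le4b^2,\qquad \mathbb EX_\theta^2\le16b^2\,\mathbb EX_\theta .$$
It is $4b\kappa_1$-Lipschitz in $\theta$. Apply Bernstein's inequality on a $1/K$-net of $\Theta$, of size at most $(1+2C_\Theta K)^d$. With probability at least $1-\delta/(24H)$, every $\mathbb EX_\theta$ is at most twice its block average plus $O_{\mathsf B}(1/n)$.

The block average is nonpositive at the least-squares solution. By Assumption 2.3 and the gradient bound, the fit is therefore within some fixed $\epsilon_0\lesssim K^{-1/2}$ of $f_\vartheta$ in supremum norm.

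Now proceed backward, conditioning on later blocks. The target at stage $H$ has mean $Q_H^\star\in\mathcal F$. If the regressions at stages $H,\dots,h$ succeed, then $\|f_{\bar\theta_h}-Q_h^\star\|_\infty\le(H-h+1)\epsilon_0$. Hence $\|\bar\theta_h-\theta_h^\star\|\le H\epsilon_0/\sqrt\kappa\le\varrho$ for large $K$. The next target then has its mean in $\mathcal F$.

For large $K$ we also have $\|\bar V_{h+1}\|_\infty\le H$. Under Assumption 2.2, the same regression bound thus applies to $\hat f_0$ and $\hat f_2$. The claim about $w_h$ follows because clipping is nonexpansive. There are at most $3H$ regressions. ∎

From now on, condition on $\mathcal D'$ in this event. Then $w_h$ and $\hat x_h$ are fixed functions, and
$$\sup_z\|\hat x_h-x_h\|\lesssim R^3,\qquad |\hat\eta_h-\eta_h|\lesssim K^{-1/2}.\tag{3}$$
Define
$$\xi_h=\Sigma_h^{-1}\widehat{\mathbb E}[w_hx_h\eta_h].$$
This is an average of $K$ independent centered vectors with covariance $S_h$ and norm $\lesssim1$. Also put $\mathcal V_{H+1}=\{0\}$ and
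$$\mathcal V_h=\Big\{\max_a\big[f_\theta-\|M\hat x_h\|\big](\cdot,a):\ \|\theta-\theta_h^\star\|\le\varrho,\ \|M\|_F\le1\Big\}.$$

**Lemma A.2 (Concentration).** With probability at least $1-\delta/2$, the following hold for all $h$.

(a) $\|\widehat\Sigma_h^{-1}\|\lesssim1$ and $\|\widehat S_h^{1/2}-S_h^{1/2}\|\lesssim R$.

(b) $\|\xi_h\|\lesssim K^{-1/2}$ and $\widehat\Sigma_h^{-1}\widehat{\mathbb E}[w_h\hat x_h\eta_h]=\xi_h+O_{\mathsf B}(R^3/\sqrt K)$.

(c) For all $V\in\mathcal V_{h+1}$, with $U=V-V_{h+1}^\star$,
$$\big\|\widehat{\mathbb E}\big[w_h\hat x_h\big(U(s')-P_hU(z)\big)\big]\big\|\lesssim\|U\|_\infty/\sqrt K+1/K.$$
The same bound holds for $|\widehat{\mathbb E}U(s_1)-\mathbb EU(s_1)|$ when $V\in\mathcal V_1$ and $U=V-V_1^\star$.

(d) Some $u_h^\circ\in[-\beta,\beta]^d$ satisfies $\xi_h=\widehat S_h^{1/2}u_h^\circ/\sqrt K+O_{\mathsf B}(R/\sqrt K)$.

*Proof.* We allot total failure probability $\delta/4$ to (a)–(c).

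By Hoeffding's inequality applied to each entry, the averages of $w_hx_hx_h^\top$, $w_h^2\eta_h^2x_hx_h^\top$ and $w_hx_h\eta_h$ are within $O_{\mathsf B}(K^{-1/2})$ of their means. The vector $w_h(\hat x_h-x_h)\eta_h$ is centered and has norm $\lesssim R^3$, so its average is $O_{\mathsf B}(R^3/\sqrt K)$.

Since $\Sigma_h\succeq\kappa H^{-2}I$, these facts and (3) give, for large $K$,
$$\|\widehat\Sigma_h^{-1}-\Sigma_h^{-1}\|+\|\widehat S_h-S_h\|\lesssim R^3 .$$
Part (b) follows. So does (a), by the inequality $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$ for positive semidefinite matrices.

For (c), the class $\mathcal V_h$ is $\kappa_1$-Lipschitz in each of $\theta$ and $M$. It has a $1/K$-net in supremum norm whose log-cardinality is $\lesssim1$. For a net element, the summands are centered and have norm at most $2\kappa_1\|U\|_\infty$. Apply Hoeffding's inequality and a union bound. Passing from the net to the class costs $O_{\mathsf B}(1/K)$. The same argument handles $s_1$.

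For (d), let $T=S_h^{1/2}+RI$. The summands of $T^{-1}\xi_h$ have covariance at most $I$ and norm $\lesssim1/R$. Bernstein's inequality gives
$$\|\sqrt K\,T^{-1}\xi_h\|_\infty\le\beta+O_{\mathsf B}\big(1/(R\sqrt K)\big)\le\beta+O_{\mathsf B}(R^2)$$
for all $h$, except with probability $2dHe^{-\beta^2/2}=\delta/4$. Let $u_h^\circ$ be the projection of $\sqrt K\,T^{-1}\xi_h$ onto the box. Since $\|T\|\lesssim1$ and $\|T-\widehat S_h^{1/2}\|\lesssim R$, part (d) follows. ∎

## B Proof of Theorem 3.1

We work on the events of Appendix A.

### B.1 Each pass solves a perturbed MDP

Call $(b,M)$ *admissible* in either of two cases:

- $M=0$ and $b_h=\widehat S_h^{1/2}u_h/\sqrt K$ with $\|u\|_\infty\le\beta+2$;
- Assumption 2.2 holds and $(b,M)$ is the input in Step 3 of Algorithm 2.

All calls made by the algorithms are admissible. Define
$$p_h=x_h^\top(\xi_h+b_h)-\|M_hx_h\|,\qquad F(\pi)=v^\pi+\sum_h\mathbb E_\pi p_h,\qquad J_0=\widehat{\mathbb E}V_1^\star(s_1)-\mathbb EV_1^\star(s_1).$$

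**Lemma B.1.** There is $\epsilon\lesssim R^3/\sqrt K$ such that, for every admissible input, the outputs $(\pi',\widehat J)$ of the pass satisfy
$$F(\pi')\ge\sup_\pi F(\pi)-\epsilon,\qquad \Big|\widehat J-J_0-\sup_\pi F(\pi)\Big|\le\epsilon .$$

*Proof.* Fix $D$ with $K^{-1/2}\le D\lesssim K^{-1/2}$ that bounds all $\|\xi_h\|$ and all admissible $\|b_h\|$ and $\|M_h\|_F$. Put $\Delta=H(3\kappa_1+1)D$. For large $K$, we have $D\le\Delta\le1$. We show by backward induction that
$$\|\theta_h-\theta_h^\star\|\le\varrho,\qquad \|V_h-V_h^\star\|_\infty\le(H-h+1)(3\kappa_1+1)D.\tag{4}$$

Suppose $h=H$, or (4) holds at $h+1$. Then $V_{h+1}\in\mathcal V_{h+1}$, and $U=V_{h+1}-V_{h+1}^\star$ satisfies $\|U\|_\infty\le\Delta$.

We have $\mathcal P_hV_{h+1}=f_\vartheta$ for some $\vartheta\in\Theta$. If $M=0$, this is Assumption 2.1. Otherwise it follows from Assumption 2.2 and $\|V_{h+1}\|_\infty\le H$. Coverage gives $\|\vartheta-\theta_h^\star\|\le\Delta/\sqrt\kappa$.

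The residual in (2) decomposes as
$$r+V_{h+1}(s')-f_{\bar\theta_h}(z)=\hat x_h^\top(\vartheta-\bar\theta_h)+\eta_h+\big(U(s')-P_hU(z)\big)+e(z),$$
where the Taylor remainder satisfies $|e|\le\kappa_2\|\vartheta-\bar\theta_h\|^{1+\alpha}\lesssim R^3/\sqrt K$. Substituting into (2) and using Lemma A.2(a)–(c) gives
$$\theta_h=\vartheta+\xi_h+b_h+O_{\mathsf B}(R^3/\sqrt K).$$
In particular $\|\theta_h-\theta_h^\star\|\lesssim K^{-1/2}$, which proves the first part of (4) for large $K$.

On the segment from $\vartheta$ to $\theta_h$, the gradient differs from $x_h$ by $O_{\mathsf B}(R^3)$. The mean value theorem and (3) yield
$$\|Q_h-\mathcal P_hV_{h+1}-p_h\|_\infty\le\epsilon_1,\qquad \epsilon_1\lesssim R^3/\sqrt K.\tag{5}$$
The number $\epsilon_1$ depends on the induction hypothesis only through $\Delta$, so one value serves all stages. For large $K$, $\epsilon_1\le D$. Since $\|p_h\|_\infty\le3\kappa_1D$, (5) proves the second part of (4).

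Now sum (5) along a trajectory. We have $Q_h(s,a)\le V_h(s)$, with equality under $\pi'$. Therefore
$$F(\pi)\le\mathbb EV_1(s_1)+H\epsilon_1\quad\text{for all }\pi,\qquad F(\pi')\ge\mathbb EV_1(s_1)-H\epsilon_1 .$$
Finally, Lemma A.2(c) gives $\widehat J=\mathbb EV_1(s_1)+J_0+O_{\mathsf B}(1/K)$. ∎

### B.2 Recovering the mean gradient

Define
$$m^\pi=\big(\widehat S_h^{1/2}\mathbb E_\pi x_h/\sqrt K\big)_{h\le H},\qquad \tilde v^\pi=v^\pi+\sum_h\xi_h^\top\mathbb E_\pi x_h,\qquad J(u)=\sup_\pi\{\tilde v^\pi+\langle m^\pi,u\rangle\}.$$
The function $J$ is convex. It is $G$-Lipschitz in each coordinate, where $G=\sup_\pi\|m^\pi\|_\infty\lesssim K^{-1/2}$. For $\|u\|_\infty\le\beta+2$, Lemma B.1 states that
$$\tilde v^{\pi_u}+\langle m^{\pi_u},u\rangle\ge J(u)-\epsilon,\qquad |\widehat J(u)-J_0-J(u)|\le\epsilon.\tag{6}$$
Lemma A.2(d) gives, uniformly in $\pi$,
$$\tilde v^\pi=v^\pi+\langle m^\pi,u^\circ\rangle+O_{\mathsf B}(R/\sqrt K).\tag{7}$$
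Write $\pi^t=\pi_{y^t}$ and $m^t=m^{\pi^t}$.

**Lemma B.2.** We have $\|g^t\|\lesssim K^{-1/2}$ for all $t$. With probability at least $1-\delta/8$ over the draws $y^t$,
$$\frac1K\sum_t\|g^t-m^t\|_1\lesssim R/\sqrt K.$$

*Proof.* Let $\tau=R^2$ and $D_j(y)=\big(J(y+\tau e_j)-J(y)\big)/\tau$, so that $|D_j|\le G$. The second part of (6) gives $|g_j^t-D_j(y^t)|\le2\epsilon/\tau$. This proves the first claim.

The first part of (6) gives $J(y^t\pm\tau e_j)\ge J(y^t)-\epsilon\pm\tau m_j^t$. Hence
$$D_j(y^t-\tau e_j)-\epsilon/\tau\le m_j^t\le D_j(y^t)+\epsilon/\tau .$$
By convexity, $D_j(y^t)\ge D_j(y^t-\tau e_j)$. It follows that
$$|g_j^t-m_j^t|\le D_j(y^t)-D_j(y^t-\tau e_j)+3\epsilon/\tau .$$

Condition on the data, the earlier rounds, and all coordinates of $y^t$ except the $j$th. That coordinate is uniform on an interval of length $2R$. The integrals of the two $D_j$ terms cancel except on two intervals of length $\tau$. The conditional mean of the right side is therefore at most
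$$G\tau/R+3\epsilon/\tau\lesssim R/\sqrt K .$$
Sum over $j$. Since $\|g^t-m^t\|_1\lesssim K^{-1/2}$ always, the Azuma–Hoeffding inequality adds only $O_{\mathsf B}(1/K)$ to the average over $t$. ∎

### B.3 Completing the proof

The point $-u^\circ$ lies in the box, so projection gives
$$\|u^{t+1}+u^\circ\|^2\le\|u^t+u^\circ\|^2-2\langle g^t,u^t+u^\circ\rangle+\|g^t\|^2.$$
Summing over $t$ yields
$$\sum_t\langle g^t,u^t+u^\circ\rangle\le\tfrac12\|u^\circ\|^2+\tfrac12\sum_t\|g^t\|^2=O_{\mathsf B}(1).$$
We have $\|u^t+u^\circ\|_\infty\le2\beta$ and $\|y^t-u^t\|_\infty\le R$. Lemma B.2 therefore implies
$$\frac1K\sum_t\langle m^t,y^t+u^\circ\rangle\le O_{\mathsf B}(R/\sqrt K).$$

By (6) and (7),
$$v^{\pi^t}\ge J(y^t)-\langle m^t,y^t+u^\circ\rangle-O_{\mathsf B}(R/\sqrt K).$$
Averaging over $t$ gives
$$v^{\hat\pi}\ge\frac1K\sum_tJ(y^t)-O_{\mathsf B}(R/\sqrt K).\tag{8}$$
For any $\pi$, the definition of $J$ and (7) give
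$$J(y^t)\ge v^\pi+\langle m^\pi,y^t+u^\circ\rangle-O_{\mathsf B}(R/\sqrt K)\ge v^\pi-2\beta\|m^\pi\|_1-O_{\mathsf B}(R/\sqrt K).\tag{9}$$
By Lemma A.2(a), replacing $\widehat S_h$ with $S_h$ in $m^\pi$ costs another $O_{\mathsf B}(R/\sqrt K)$. Since $R/\sqrt K=K^{-1/2-\alpha/6}$, (8) and (9) prove the theorem. The total failure probability is at most $3\delta/4$. ∎

## C Proofs under universal completeness

**Proof of Proposition 2.4.** By scaling, assume $\|V\|_\infty\le1$. For $t\in(0,1]$ we have $\|V_{h+1}^\star+tV\|_\infty\le H$. Hence $Q_h^\star+tP_hV=f_{\theta(t)}$ for some $\theta(t)\in\Theta$.

Coverage gives $\|\theta(t)-\theta_h^\star\|\le t/\sqrt\kappa$. Along some sequence $t\to0$, the vectors $(\theta(t)-\theta_h^\star)/t$ converge to a limit $\nu$ with $\|\nu\|\le1/\sqrt\kappa$. Differentiability gives $P_hV=x_h^\top\nu$ at every $z$.

Take $V=\mathbf 1_E$. Then $\nu=(\mathbb E_\mu x_hx_h^\top)^{-1}\mathbb E_\mu[x_hP_hV]$, so $\|\nu\|\le(\kappa_1/\kappa)\Pr_\mu(s_{h+1}\in E)$. Thus $P_h(E\mid z)\le(\kappa_1^2/\kappa)\Pr_\mu(s_{h+1}\in E)$ for all $z$. At stage 1 the claim holds because $\kappa_1^2\ge\kappa$. ∎

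**Proof of Theorem 4.1.** We work on the events of Appendix B.

*Step 1: the covariance.* By Lemma A.1, $w_h\sigma_h^{\star2}\in[0.9,1.1]$ for large $K$. Since rewards lie in $[0,1]$,
$$\mathbb E[\eta_h^2\mid z]\le(\tfrac12+\sigma_h^\star)^2\le\tfrac94\sigma_h^{\star2}.$$
Hence $S_h\preceq2.5\,\Sigma_h^{-1}$.

By Hoeffding's inequality, except with probability $\delta/8$, all the matrices $\Lambda_h^\star/K$ are within $O_{\mathsf B}(K^{-1/2})$ of $\mathbb E_\mu[x_hx_h^\top/\sigma_h^{\star2}]$. For large $K$ they are invertible and satisfy $\Lambda_h^\star/K\preceq1.6\,\Sigma_h$. Therefore
$$S_h/K\preceq4\Lambda_h^{\star-1}.\tag{10}$$

*Step 2: the first candidate.* Let $\hat\pi_1$ be the mixture and $L_1$ its score. Equations (6) and (8)–(10) give, for $i=1$ and all $\pi$,
$$v^{\hat\pi_i}\ge L_i-J_0-O_{\mathsf B}(R/\sqrt K),\qquad L_i-J_0\ge v^\pi-4T_i(\pi)-O_{\mathsf B}(R/\sqrt K).\tag{11}$$
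Here $T_1(\pi)$ and $T_2(\pi)$ are the two entries of the minimum in the theorem.

*Step 3: the second candidate.* Suppose $\mathcal A$ is finite. Given $\mathcal D'$ and a fixed state $s$, Bernstein's inequality shows that
$$|x_h(s,a)^\top\xi_h|\le\beta_{\mathcal A}\|S_h^{1/2}x_h(s,a)\|/\sqrt K+O_{\mathsf B}(1/K)\quad\text{for all }a,$$
except with probability $2|\mathcal A|e^{-\beta_{\mathcal A}^2/2}=\delta/(8HK)$.

Let $E_h$ be the random set of states where this fails. By Fubini's theorem and Markov's inequality, $\Pr_\mu(s_h\in E_h)\le1/K$ for all $h$, except with probability $\delta/8$. Proposition 2.4 then gives $\Pr_\pi(s_h\in E_h)\lesssim1/K$ for every policy, including policies chosen from the data. With Lemma A.2(a) and (b), we obtain
$$\sum_h\mathbb E_\pi|x_h^\top\xi_h|\le\sum_h\mathbb E_\pi\|M_hx_h\|+O_{\mathsf B}(R/\sqrt K).$$
For $\mathrm{Pass}(0,M)$, it follows that
$$v^\pi-2\sum_h\mathbb E_\pi\|M_hx_h\|-O_{\mathsf B}(R/\sqrt K)\le F(\pi)\le v^\pi+O_{\mathsf B}(R/\sqrt K).$$
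Lemma B.1, Lemma A.2(a) and (10) now give (11) for the second candidate $\hat\pi_2$ and its score $L_2$.

*Step 4: selection.* The offset $J_0$ is the same for both candidates. Choosing the larger score therefore gives
$$v^\pi-v^{\hat\pi}\le4\min_iT_i(\pi)+O_{\mathsf B}(R/\sqrt K).$$

Proposition 2.4 with $V\equiv1$ gives a vector $\nu$ with $x_h^\top\nu\equiv1$ and $\|\nu\|_{\Lambda_h^\star}^2\le K+\lambda/\kappa\le2K$. By the Jensen and Cauchy–Schwarz inequalities,
$$\mathbb E_\pi\|x_h\|_{\Lambda_h^{\star-1}}\ge\|\mathbb E_\pi x_h\|_{\Lambda_h^{\star-1}}\ge(2K)^{-1/2}.$$
For large $K$ the remainder is thus at most $\min_iT_i(\pi)$. The total failure probability is at most $3\delta/4+\delta/8+\delta/8=\delta$. ∎

## D The lower bound

**Construction.** Let $k=d-1$ and $\gamma=1/(10\sqrt K)$. States are pairs $(q,i)\in\{\pm1\}^k\times\{0,\dots,k\}$, and the actions are $0,1,2$. The feature is $\phi=(1,y)$, where
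$$y=\begin{cases}q-2kq_ie_i&\text{if }a=2\text{ and }i\ge1,\\ q&\text{otherwise.}\end{cases}$$
Let $f_\theta=\theta^\top\phi$, with $\Theta$ the ball of radius $2d$. The initial state is $(q,0)$ with $q$ uniform. The behavior policy always plays $0$.

The MDPs are indexed by $(\omega,j)\in\{\pm1\}^k\times\{1,2\}$.

- At stage 1 the reward is zero. The next index $i$ is uniform on $\{1,\dots,k\}$. The next vector $q$ equals $\omega$ if the action is $j$, and is fresh and uniform otherwise.
- At stage 2 the reward is Bernoulli with mean $\frac12+\gamma\langle\omega,y\rangle$. This is valid because $\gamma|\langle\omega,y\rangle|\le3k\gamma\le0.3$.

**Checking the assumptions.** We have $\Sigma_1=\Sigma_2=I$, $\|\phi\|\le3d$ and $\sigma_h^\star\equiv1$. For every $\theta=(\theta_0,\theta_1,\dots,\theta_k)$ and every $q$,
$$\frac1k\sum_{i=1}^kV_\theta(q,i)=\theta_0+\sum_{i=1}^k\big(q_i\theta_i+2\max\{0,-q_i\theta_i\}\big)=\theta_0+\sum_{i=1}^k|\theta_i|.$$
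Thus $\mathcal P_1V_\theta$ is a constant function. When $\theta$ is within distance 1 of $\theta_2^\star=(\frac12,\gamma\omega)$, this constant has magnitude at most $1+\sqrt d\le2d$. So Assumption 2.1 holds, and all stage-1 actions are optimal.

Let $\pi^\star$ play $j$ and then $0$. It is optimal, and its features have norm $\sqrt d$. Hence
$$\sum_h\mathbb E_{\pi^\star}\|x_h\|_{(K\Sigma_h)^{-1}}=2\sqrt{d/K}.\tag{12}$$

**Testing.** The law of the data does not depend on $j$. Changing one sign of $\omega$ moves each logged reward mean by $2\gamma$, within $[\frac14,\frac34]$. The Kullback–Leibler divergence between the two data laws is at most
$$2K\cdot\frac{(2\gamma)^2}{3/16}<\frac12 .$$
By Pinsker's inequality their total variation distance is at most $\frac12$. Under a uniform prior on $\omega$, every randomized guess of a given $\omega_i$ from the data therefore errs with probability at least $\frac14$.

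Draw $(\omega,j)$ uniformly. Run $\hat\pi$ in an auxiliary episode in which the second vector $q$ is fresh and uniform after every first action. At the second state $(q,i)$, record the guess $-q_i$ if the policy plays $2$, and $q_i$ otherwise. This guess differs from $\omega_i$ with probability at least $\frac14$. A wrong guess corresponds to an action whose optimality gap is $2k\gamma$.

The index $j$ is independent of $\omega$, the data and the auxiliary episode. Given these, the first action differs from $j$ with probability at least $\frac12$. In that case the true episode can be coupled to equal the auxiliary one. The average suboptimality is therefore at least
$$\frac12\cdot\frac14\cdot2k\gamma=\frac{k}{40\sqrt K}\ge\frac{d}{80\sqrt K}.$$
Some member of the family attains at least this average. Comparing with (12) proves Theorem 4.2. ∎
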